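# A Theoretical Analysis of Token Noise in Mamba: From Reversal Blindness to Bayes-Optimal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shandirasegaran et al. (2026) give generalization guarantees for a one-layer Mamba block on noisy orthonormal tokens, treating the noise as an error term. We ask what their model could learn without the noise, and find that it could learn far less. On noiseless tokens, the model gives a sequence and its reversal the same output for every choice of gate and weights. With two patterns this is the only ambiguity. With $d$ patterns, at most $d!$ sequences are mutually indistinguishable at any length, and this bound is sharp. Gaussian noise of any sufficiently small level $\tau>0$ removes the obstruction, because the covariance of the block's output then encodes the entire past. We prove that stochastic gradient descent (SGD), with the gate kept near its initialization, comes within $\varepsilon$ of the Bayes error on **every stationary binary classification task** in $O(1/\tau)$ iterations. For learning the direction of time, $\Omega(1/\tau)$ iterations are necessary to reduce the hinge risk, at every width and however the gate is trained.

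## 1 Introduction

Mamba (Gu & Dao, 2023) replaces attention with a causal recurrence whose gate depends on the current token. Since the recurrence runs in one direction, the order of the input is expected to matter. Vision variants scan an image along several routes for this reason (Liu et al., 2024).

Shandirasegaran et al. (2026) introduced a tractable model of how such a block is trained. Its tokens are orthonormal patterns plus Gaussian noise, and its outputs pass through a ReLU network and are averaged. They study labels determined by a majority vote or by the distance between two tokens, and conclude that lower noise accelerates learning. Neither kind of label changes when a sequence is read backwards. This leaves two questions open:

- *Which orderings of its tokens can the model distinguish?*
- *Is token noise only an obstacle, or does the model need it?*

**Contributions of this paper.** We answer both questions for the same architecture and token model.

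**First,** we show that the noiseless model is exactly invariant under reversal. We also find the largest possible number of mutually indistinguishable sequences, which is $d!$.

**Second,** we prove that arbitrarily small noise makes the model a universal learner of stationary tasks. No mixing, Markov or separability assumption is needed.

**Third,** we determine the cost of small noise. Learning the direction of time takes $\Theta(1/\tau)$ iterations, so on this task *lower noise slows learning down*.

### 1.1 Related Work

**Theoretical Analysis of SSMs.** The closest work is Shandirasegaran et al. (2026), whose guarantees concern two specific data types. Tong et al. (2026) analyze retrieval in a related state space model (SSM) with identity projections and a global gate. Orvieto et al. (2024) and Cirone et al. (2024) prove approximation theorems for recurrences whose matrices can be chosen freely. Those results do not cover the present model, which is not universal on clean tokens.

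**Noise as a Resource.** Noise can help a nonlinear detector, as in stochastic resonance (Gammaitoni et al., 1998). The nearest theoretical analogue of our result is that random node features make graph networks more expressive (Abboud et al., 2021; Sato et al., 2021). Eckstein & Srinivasan (2026) report trained recurrent networks that perform best at nonzero noise. We know of no earlier proof that noise enables Mamba to learn, or of matching bounds on the training time as the noise vanishes.

**String Reconstruction.** Acharya et al. (2015) reconstruct strings from the compositions of their substrings, using autocorrelations of generating polynomials as in Rosenblatt & Seymour (1982). We borrow this representation. Their problem has $(L+1)^{\log_3 2}$ indistinguishable binary strings for infinitely many lengths $L$, whereas our bound does not depend on $L$.

**Training Near Initialization.** Our optimization step follows the comparator arguments of Cao & Gu (2019) and Ji & Telgarsky (2020). The new work lies in constructing the comparator from the noise and finding how its norm depends on $\tau$.

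## 2 Preliminaries

**Mamba.** Let $x_1,\dots,x_L\in\mathbb R^d$ be tokens, $w\in\mathbb R^d$ the gating vector, and $\sigma$ the sigmoid. As in the proofs and main experiments of Shandirasegaran et al., the projections are fixed at $W_B=W_C=I$. The block outputs

$$
y_t=\sum_{l=0}^{t-1}\pi_{t,l}\,(x_{t-l}\cdot x_t)\,x_{t-l},\qquad
\pi_{t,l}=\sigma(w\cdot x_{t-l})\prod_{i=0}^{l-1}\bigl(1-\sigma(w\cdot x_{t-i})\bigr).\tag{1}
$$

The weights are nonnegative and satisfy $\sum_l\pi_{t,l}\le1$.

## 3 Problem Formulation

The classifier is

$$
F=\frac1L\sum_{t=1}^L f(y_t),\qquad f(y)=\sum_{i=1}^m v_i\max\{W_i\cdot y,0\}.\tag{2}
$$

**Model Training.** We initialize $w^{(0)}=0$ and draw $W_i^{(0)}\sim\mathcal N(0,I_d)$ and $v_i\sim\mathrm{Unif}\{\pm1/\sqrt m\}$ independently. The $v_i$ stay fixed. Iteration $n$ draws a fresh batch of any fixed size and updates $W$ by a gradient step of size $\eta$ on the average hinge loss. For a label $z\in\{\pm1\}$, this loss is $\ell(zF)=\max\{1-zF,0\}$. Derivatives at kinks are taken to be zero.

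The gate $w^{(n)}$ may be any function of the initialization and the earlier batches. We call it **$\rho$-bounded** if $\|w^{(n)}\|\le\rho$ for all $n$. Examples are a frozen gate and projected SGD with any step size.

**Generalization.** Let $\mathcal L_n$ be the population hinge risk after $n$ iterations. Let $\mathrm{err}_n$ be the test error of the rule that predicts $+1$ exactly when $F>0$.

## 4 Theoretical Results

### 4.1 Key Takeaways and Insights of the Findings

**(T1). The clean model sees order but not direction.** A clean token reads from the state only the copies of its own pattern. After pooling, each pair of equal tokens contributes the same amount in both directions.

**(T2). Noise reads the rest of the state.** A noisy token has a small random overlap with every earlier token. This leaves a signal in the variance of the output, which a ReLU near its kink can detect.

**(T3). Weak noise costs training time, not accuracy.** The accuracy reached and the sequence length needed are uniform as $\tau\to0$. The number of iterations grows as $1/\tau$.

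### 4.2 Data Model

Let $o_1,\dots,o_d$ be an orthonormal basis of $\mathbb R^d$, with $d\ge2$, and write $y[k]=y\cdot o_k$. A word $s_1\cdots s_L\in[d]^L$ is presented as

$$x_t=o_{s_t}+\tau\xi_t,$$

where the $\xi_t\sim\mathcal N(0,I_d)$ are independent of each other, of the word and of the label.

**Stationary Data.** A *stationary task* is any law of $(s,z)\in[d]^{\mathbb Z}\times\{\pm1\}$ under which $s$ is stationary given $z$. The model receives positions $1,\dots,L$. Let $e^*$ be the smallest error with which $z$ can be predicted from the *entire clean sequence* $s$. No classifier of the noisy window can do better. Stationary versions of majority-voting and locality-structured data are special cases.

**Direction Data.** Fix a stationary law $P$ and let $z$ be uniform. Positive examples follow $P$, and negative examples follow its time reversal $P^R$. If $P$ is ergodic and $P\ne P^R$, then $e^*=0$, because distinct ergodic laws are mutually singular. Every irreducible, non-reversible Markov chain gives an example.

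### 4.3 Formal Theoretical Results

#### 4.3.1 Theoretical Results for Noiseless Tokens

Write $s\sim s'$ if, at $\tau=0$, the two words receive the same output (2) for all $W$ and $w$. Let $s^R$ be the reversal of $s$.

**Theorem 1 (Indistinguishable Sequences).**

1. Every word satisfies $s\sim s^R$.
2. If $d=2$, then $s\sim s'$ exactly when $s'\in\{s,s^R\}$.
3. Every equivalence class has at most $d!$ words. This is attained for every $L\ge d$.

**Remark 1:** On noiseless direction data, $F$ is independent of the label. The test error is therefore exactly $1/2$ for all parameters, whatever the sample size or training algorithm.

#### 4.3.2 Theoretical Results for Noisy Tokens

The next lemma identifies what noise adds. For a past $(s_0,s_{-1},\dots)$, define

$$a_j=\sum_{l\ge1:\,s_{-l}=j}2^{-l},\qquad b_j=\sum_{l\ge1:\,s_{-l}=j}4^{-l}.$$

**Lemma 4.1 (The Output Covariance Encodes the Past).** Take $w=0$, let the sum (1) run over the whole past of position $0$, and put $k=s_0$. Then $y_0=\mu(o_k+\tau\zeta)+O(\tau^2)$ with $\mu=(1+a_k)/2$. Given $s$, the coordinates $\zeta[j]$ with $j\ne k$ are independent centered Gaussians with variances

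$$V_j=\frac{(1+a_j)^2+b_j+b_k}{(1+a_k)^2}.\tag{3}$$

The map from the past to $(k,(V_j)_{j\ne k})$ is injective outside a countable set. That set has probability zero under every stationary law.

Each position supplies only one Gaussian sample, so the past cannot be decoded from a single output. Averaging over positions is nevertheless enough for optimal classification.

**Theorem 2 (Generalization for Every Stationary Task).** Fix $d$, a stationary task and $\varepsilon>0$. There are positive constants $\tau_0,\rho,\eta_0,L_0,C_1,C_2$, depending only on these, with the following property. Suppose that

$$0<\tau\le\tau_0,\quad 0<\eta\le\eta_0,\quad L\ge L_0,\quad m\ge \frac{C_2}{\tau^{4}},\quad T=\Bigl\lceil\frac{C_1}{\eta\tau}\Bigr\rceil.$$

Then SGD with any $\rho$-bounded gate satisfies

$$\frac1T\sum_{n<T}\mathbb E\,\mathcal L_n\le2e^*+\varepsilon,\qquad \frac1T\sum_{n<T}\mathbb E\,\mathrm{err}_n\le e^*+\varepsilon.$$

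**Remark 2:** The bounds describe a uniformly chosen iterate. With batch size one, $T$ is also the sample complexity. The noise must be present at test time: on direction data, perfectly denoising the test tokens returns the trained model to chance.

**Theorem 3 (Lower Bound for Direction Data).** Let $0<\tau\le1$. On any direction data, for every width, step size, batch size and gate rule, bounded or not,

$$\mathbb E\min_{n\le T}\mathcal L_n\ \ge\ 1-C\,\tau\,(1+\eta T)\log^3(2L),$$

where $C$ depends only on $d$. The same bound holds for full-batch gradient descent on a fixed i.i.d. training set.

**Remark 3:** Fix an ergodic $P\ne P^R$, a target $\varepsilon\in(0,1)$, a length $L\ge L_0$ and a step size $\eta\le\eta_0$. As $\tau\to0$, Theorems 2 and 3 show that $\Theta(1/\tau)$ iterations are necessary and, at sufficient width, enough to reach expected hinge risk $\varepsilon$. Training the gate freely cannot improve this order.

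### 4.4 Technical Novelty and Challenges

**Differences with Existing Works.** Shandirasegaran et al. compute gradients on clean patterns and bound the remainder by $O(\tau)$. On direction data, that remainder contains all of the signal. It is classical that a contracting recurrence stores its past in its state (Jeffrey, 1990; Tiňo et al., 2004). Here the readout cannot access the state, so we must show that the past survives in a covariance.

**Technical Challenges.** The readout is positively homogeneous, so its nonlinearity acts only on the direction of $y_t$. Injectivity is therefore needed for the normalized variances (3), whose numerator and denominator both depend on the past. In addition, the outputs lie within $O(\tau)$ of $d$ rays. Our comparator resolves these thin cones by concentrating on neurons with $|W_i^{(0)}\cdot o_k|\lesssim\tau$. In the terminology of Shandirasegaran et al., these neurons lie on the border between *lucky* and *unlucky*.

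## 5 A Worked Example

We report no experiments, but one case can be computed exactly. Let $P$ generate $123123\cdots$ with a uniform phase, so that $P^R$ generates $321321\cdots$. Let $L$ be a multiple of three.

**Without noise, a stronger readout does not help.** Put $r_k=1-\sigma(w[k])$. In both directions, the $i$-th occurrence of pattern $k$ produces $(1-r_k)\sum_{n<i}(r_1r_2r_3)^n\,o_k$. The multiset of outputs is the same in both classes, so adding biases or layers to $f$ changes nothing.

**With noise, the variance points to the preceding token.** Formula (3) gives $151/72\approx2.10$ along the preceding pattern and $191/144\approx1.33$ along the following one. Reversal exchanges these two directions.

## 6 Conclusion

In this model of Mamba, zero noise is a singular limit. Clean tokens hide the direction of time from every choice of parameters. Slightly noisy tokens let SGD approach the Bayes error of any stationary task, at a cost whose dependence on $\tau$ is optimal in general.

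The results have limitations. The constants in Theorem 2 depend on the task and are not explicit, its gate stays near initialization, and its width bound is not optimized. Theorem 3 concerns the hinge risk, not the test error. Finally, the exact symmetry relies on identity projections, orthonormal patterns and the pooled readout (2), so it is not a claim about full Mamba networks.

## A Notations and Proof Sketch

**Notations.** The constant $C$ may change between lines. It depends on $d$ and, in the proof of Theorem 2, on the task and $\varepsilon$. It never depends on $\tau,L,m,\eta$ or $T$. Let $z^*(s)=1$ if $\mathbb E[z\mid s]>0$ and $z^*(s)=-1$ otherwise. Then $\mathbb E\,\ell(zz^*)=2e^*$.

Extend the noise to all $t\in\mathbb Z$. For $1\le N\le\infty$, let $y_t^N$ be the sum (1) taken over lags $0\le l<N$. The actual output is $y_t=y_t^t$.

**Proof Sketch.** Without noise, the model reveals the moduli of $d$ polynomials that satisfy one linear relation. For two patterns this specifies a triangle, whose only freedom is a reflection. We then insert the other patterns one at a time.

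With noise, the Bayes rule is a function of the past, and hence of the variances (3). We approximate it by an average of threshold units applied to the output noise. A fraction $O(\tau)$ of the neurons can realize these units if each moves by $O(1/(\tau\sqrt m))$. The squared displacement is then $O(1/\tau)$, which bounds the training time. Conversely, a signal of size $\tau$ needs a readout with Lipschitz constant $\Omega(1/\tau)$, and that constant grows at most linearly during training.

## B Noiseless Tokens

**Proof of Theorem 1.**

**(S1) Reduction to polynomials.** The numbers $r_k=1-\sigma(w[k])$ range freely over $(0,1)$. At $\tau=0$, the output $y_t$ is a positive multiple of $o_{s_t}$. Homogeneity of $f$ gives

$$
F=\frac1L\sum_k f(o_k)(1-r_k)\,Q_k^s(r),\qquad Q_k^s=\sum_{p\le t:\ s_p=s_t=k}r_{s_{p+1}}\cdots r_{s_t}.\tag{4}
$$

Taking $W_1=o_k$ and all other $W_i=0$ isolates one term. Thus $s\sim s'$ exactly when $Q_k^s=Q_k^{s'}$ for all $k$.

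If $s_p=s_t$, then $r_{s_{p+1}}\cdots r_{s_t}=r_{s_p}\cdots r_{s_{t-1}}$. Hence $Q_k^s=Q_k^{s^R}$, which proves part 1.

Equivalent words have the same letter counts $n_k=Q_k^s(0)$. They remain equivalent after a letter $j$ is deleted from both, since deletion amounts to setting $r_j=1$ in the other polynomials. Define

$$A_k^s=\sum_{t:\,s_t=k}r_{s_1}\cdots r_{s_{t-1}}.$$

On the complex torus $|r_1|=\dots=|r_d|=1$, we have $|A_k^s|^2=2\,\mathrm{Re}\,Q_k^s-n_k$. Equivalent words therefore have the same $|A_k|$ there.

**(S2) Two letters.** This step adapts the two-solution argument for phase retrieval with a known reference signal. Let $s$ be nonempty and put $R=r_1^{n_1}r_2^{n_2}$. Telescoping gives

$$(1-r_1)A_1^s+(1-r_2)A_2^s=1-R.$$

Put $\lambda^s=(1-r_1)A_1^s/(1-R)$. If $s'\sim s$, then almost everywhere on the torus $\lambda^{s'}$ and $\lambda^s$ have the same distances to $0$ and to $1$. So $\lambda^{s'}\in\{\lambda^s,\overline{\lambda^s}\}$.

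On the torus $A_1^{s^R}=R\,\overline{r_1A_1^s}$, which gives $\overline{\lambda^s}=\lambda^{s^R}$. The polynomial $(A_1^{s'}-A_1^s)(A_1^{s'}-A_1^{s^R})$ thus vanishes almost everywhere on the torus, so one of its factors is zero. The total degrees of the monomials of $A_1$ give the positions of letter $1$. This proves part 2.

**(S3) Inserting one letter.** We use induction on $d$. Deleting letter $d$ from the words of a class leaves at most $(d-1)!$ different words. Fix one of them, $\bar s$, and let $\mathcal F$ be the set of its preimages in the class. It suffices to prove $|\mathcal F|\le d$. We may assume $n=n_d\ge1$.

For $j<d$ and $p\in[n]$, let $c_j(p)$ be the number of $j$'s before the $p$-th $d$, minus $n_j/2$. These functions determine a word of $\mathcal F$. Reversing the subword on $\{j,d\}$ replaces $c_j(p)$ by $-c_j(n+1-p)$. By (S2), every word in $\mathcal F$ therefore has

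$$c_j=g_j+\epsilon_je_j,\qquad\epsilon_j\in\{\pm1\},$$

for fixed functions $g_j$ and $e_j$ that are respectively odd and even under $p\mapsto n+1-p$. So $\mathcal F$ embeds in $\{\pm1\}^J$, where $J=\{j:e_j\not\equiv0\}$.

We claim that no two indices $j,k\in J$ take all four sign patterns. Suppose they do.

If $e_j(p)e_k(p)\ne0$ for some $p$, then one word has strictly more $j$'s and strictly fewer $k$'s before its $p$-th $d$ than another. This is impossible, since both counts come from prefixes of $\bar s$. Hence $e_j$ and $e_k$ have disjoint supports.

Set $r_d=e^{\mathrm i\theta}$, $r_j=e^{\mathrm i\alpha}$, $r_k=e^{\mathrm i\beta}$, and set the other variables to $1$. Let

$$\gamma_p=\theta\bigl(p-\tfrac{n+1}2\bigr)+\alpha g_j(p)+\beta g_k(p),$$

which is odd under $p\mapsto n+1-p$. Pairing $p$ with $n+1-p$ shows that, up to a factor of modulus one,

$$A_d=\sum_p\cos\gamma_p\;e^{\mathrm i(\epsilon_j\alpha e_j(p)+\epsilon_k\beta e_k(p))}=B+\mathrm i(\epsilon_jI_j+\epsilon_kI_k).$$

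By disjointness of the supports, $B$ is real and independent of the signs, and

$$I_j=\sum_p\cos\gamma_p\sin(\alpha e_j(p)),\qquad I_k=\sum_p\cos\gamma_p\sin(\beta e_k(p)).$$

Equality of the four moduli forces $I_jI_k\equiv0$. However, at $\alpha=\beta=0$,

$$\partial_\alpha I_j=\sum_pe_j(p)e^{\mathrm i\theta(p-(n+1)/2)}\not\equiv0,$$

and likewise $\partial_\beta I_k\not\equiv0$. Two nonzero real-analytic functions on $\mathbb R^3$ have a nonzero product. This contradiction proves the claim.

By the Sauer–Shelah lemma, a subset of $\{\pm1\}^J$ that shatters no pair has at most $1+|J|\le d$ elements.

**(S4) Sharpness.** Take $d$ nonempty constant blocks, one for each letter. All $d!$ orders of the blocks have the same polynomials $Q_k$. ∎

## C Noisy Tokens

### C.1 Useful Lemmas

Lemma C.1 controls the outputs uniformly in the noise level and the gate.

**Lemma C.1.** There is a stationary sequence $K_t$, depending only on the noise, with $\mathbb EK_t^2\le C$ and the following property. For $0\le\tau\le1$, $\|w\|\le1$ and every $N$,

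$$y_t^N=\mu_t^N(o_{s_t}+\tau\zeta_t^N),\qquad \tfrac14\le\mu_t^N\le1,\qquad\|y_t^N\|,\ \|\zeta_t^N\|\le K_t.$$

As $(N,\tau,w)\to(\infty,0,0)$, the pair $(\mu_0^N,\zeta_0^N)$ converges almost surely to the pair $(\mu,\zeta)$ of Lemma 4.1.

Lemma C.2 is the main step. It constructs an infinite-width readout close to the Bayes rule.

**Lemma C.2.** Fix a stationary task and $\varepsilon>0$. There are $\tau_0,\rho\in(0,1]$ and $L_0$ such that, for every $0<\tau\le\tau_0$, some $u:\mathbb R^d\to\mathbb R^d$ has the following properties. With $G\sim\mathcal N(0,I_d)$,

$$\sup\|u\|\le C/\tau,\qquad\mathbb E\|u(G)\|^2\le C/\tau.$$

Moreover, define $f_*(y)=\mathbb E[\mathbf 1(G\cdot y>0)\,u(G)\cdot y]$ and $F_*=\frac1L\sum_tf_*(y_t)$. Then $\mathbb E|F_*-z^*|\le\varepsilon/2$ for all $L\ge L_0$ and $\|w\|\le\rho$.

To pass to finite width we use a standard maximal inequality for VC classes (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1, Lemma 2.6.18). Let $\mathcal H$ consist of the half-spaces $\{x:x\cdot y>0\}$ and the slabs $\{x:|x\cdot y|\le\beta\}$. Let $\varphi_i=\varphi(W_i^{(0)},\sqrt m\,v_i)$ for a square-integrable function $\varphi$ with values in $\mathbb R$ or $\mathbb R^d$. Then

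$$
Z_\varphi=\sup_{H\in\mathcal H}\Bigl\|\frac1{\sqrt m}\sum_i\Bigl(\varphi_i\mathbf 1_H(W_i^{(0)})-\mathbb E\bigl[\varphi_i\mathbf 1_H(W_i^{(0)})\bigr]\Bigr)\Bigr\|
\quad\text{satisfies}\quad\mathbb EZ_\varphi^2\le C\,\mathbb E\|\varphi_1\|^2.\tag{5}
$$

Let $Z$ be the sum of these suprema for the three choices $\varphi_i=1$, $\varphi_i=1+\|W_i^{(0)}\|$ and $\varphi_i=\sqrt m\,v_iW_i^{(0)}$. Then $\mathbb EZ^2\le C$.

**Lemma C.3.** Suppose $\|W_i-W_i^{(0)}\|\le D/\sqrt m$ for all $i$. For $y\ne0$, let $S(y)$ be the set of neurons with $\mathbf 1(W_i\cdot y>0)\ne\mathbf 1(W_i^{(0)}\cdot y>0)$. Then:

1. Every $i\in S(y)$ has $|W_i^{(0)}\cdot y|\le D\|y\|/\sqrt m$.
2. $|S(y)|\le C(D+Z)\sqrt m$.
3. The readout $f$ is $C(D+Z)$-Lipschitz.

### C.2 Proof of Convergence

**Proof of Theorem 2.**

**(S1) The comparator.** Take $u$ from Lemma C.2. Let $f^0$ be the initial readout and put $c=\sum_kf^0(o_k)o_k$. Lemma C.3 with $D=0$ gives $\|c\|\le CZ$. Define

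$$\bar W_i=W_i^{(0)}+v_i\bigl(u(W_i^{(0)})-2c\bigr).$$

Then $\mathbb E\|\bar W-W^{(0)}\|_F^2\le C/\tau$.

**(S2) Movement of the neurons.** For an example, put $\bar K=\frac1L\sum_tK_t$, so that $\mathbb E\bar K^2\le C$. We have $\|\nabla_{W_i}F\|\le\bar K/\sqrt m$. Let $D_n$ be $\eta$ times the sum, over the first $n$ batches, of the batch average of $\bar K$. Then

$$\|W_i^{(n)}-W_i^{(0)}\|\le D_n/\sqrt m,\qquad \mathbb ED_n^2\le C(\eta T)^2\quad(n\le T).$$

**(S3) The linearized comparator.** Define

$$\bar f_n(y)=\sum_iv_i\mathbf 1(W_i^{(n)}\cdot y>0)\,\bar W_i\cdot y.$$

First replace the indicators by their initial values. By (5), the result differs from $f^0(y)+f_*(y)-c\cdot y$ by at most $(Z_u+CZ^2)\|y\|/\sqrt m$.

By Lemma C.3, the replacement affects at most $C(D_n+Z)\sqrt m$ terms. Each has size at most $C(D_n+Z+1/\tau)\|y\|/m$. Therefore

$$
\bigl|\bar f_n(y)-f_*(y)-(f^0(y)-c\cdot y)\bigr|\le E_n\|y\|,\qquad E_n=\frac{C(D_n+Z+1/\tau)^2+Z_u}{\sqrt m}.
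$$

Since $\mathbb EZ_u\le C/\sqrt\tau$, we have $\mathbb EE_n\le C(\eta T+1/\tau)^2/\sqrt m$.

The function $f^0(y)-c\cdot y$ is $CZ$-Lipschitz and vanishes at positive multiples of each $o_k$. By Lemma C.1, its size at $y_t$ is at most $CZ\tau K_t$. So $\bar F_n=\frac1L\sum_t\bar f_n(y_t)$ satisfies

$$|\bar F_n-F_*|\le(E_n+CZ\tau)\bar K,$$

where both sides use the gate $w^{(n)}$.

The current batch is independent of the initialization and the earlier batches. Condition on these and apply Lemma C.2. Since $\ell$ is 1-Lipschitz,

$$\mathbb E\,\ell(z\bar F_n)\le2e^*+\frac\varepsilon2+C\tau+\frac{C(\eta T+1/\tau)^2}{\sqrt m}.\tag{6}$$

**(S4) Derivation of the convergence rate.** At iteration $n$, we have $\langle\nabla_WF,W^{(n)}\rangle=F$ and $\langle\nabla_WF,\bar W\rangle=\bar F_n$. By convexity of $\ell$, each example satisfies

$$\langle\nabla_W\ell(zF),\,W^{(n)}-\bar W\rangle\ge\ell(zF)-\ell(z\bar F_n).$$

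Also $\|\nabla_W\ell(zF)\|_F\le\bar K$. Expanding the update and averaging over the batch gives

$$\mathbb E\|W^{(n+1)}-\bar W\|_F^2\le\mathbb E\|W^{(n)}-\bar W\|_F^2-2\eta\bigl(\mathbb E\mathcal L_n-\mathbb E\,\ell(z\bar F_n)\bigr)+C\eta^2.$$

Summing over $n$ and using (S1) and (6),

$$\frac1T\sum_{n<T}\mathbb E\mathcal L_n\le2e^*+\frac\varepsilon2+C\Bigl(\frac1{\tau\eta T}+\eta+\tau+\frac{(\eta T+1/\tau)^2}{\sqrt m}\Bigr).$$

Take $C_1=8C/\varepsilon$ and $\eta_0,\tau_0\le\min\{1,\varepsilon/(8C)\}$. Then $\eta T\le(C_1+1)/\tau$, so the last term contributes at most $C(C_1+2)^2/\sqrt{C_2}$. For large $C_2$ this is at most $\varepsilon/8$, which proves the first bound.

**(S5) Derivation of the test error.** Excess classification error is at most excess hinge risk (Zhang, 2004). Apply this to the observation $(s,\xi)$, whose Bayes error is $e^*$ and whose optimal hinge risk is $2e^*$. It gives $\mathrm{err}_n-e^*\le\mathcal L_n-2e^*$. ∎

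### C.3 Proof of the Lower Bound

**Proof of Theorem 3.** Fix any parameters. Keep the noisy gates in (1) but replace the other factors by their clean values:

$$\tilde y_t=\sum_{l<t}\pi_{t,l}\mathbf 1(s_{t-l}=s_t)\,o_{s_t},\qquad\tilde F=\frac1L\sum_tf(\tilde y_t).$$

By homogeneity, $\tilde F$ is linear in the weights $\pi_{t,l}$. Given $s$, each weight is a product of independent factors. So $\mathbb E[\tilde F\mid s]$ equals (4) with $r_k=1-\mathbb E\sigma(w\cdot(o_k+\tau\xi_1))$. This expression is invariant under reversal, and hence $\mathbb E[z\tilde F]=0$.

Put $\chi=1+\max_{1\le t\le L}\|\xi_t\|$. Gaussian tail bounds give $\mathbb E\chi^3\le C\log^{3/2}(2L)$. Since the weights sum to at most one, every gate satisfies $\|y_t\|\le\chi^3$ and $\|y_t-\tilde y_t\|\le3\tau\chi^3$. Thus

$$\mathbb E\,\ell(zF)\ge1-\mathbb E[zF]\ge1-3\tau\,\mathrm{Lip}(f)\,\mathbb E\chi^3.\tag{7}$$

Let $D$ be $\eta$ times the sum, over the $T$ batches, of the batch average of $\chi^3$. For fresh batches and for a fixed training set alike, $\mathbb ED=\eta T\,\mathbb E\chi^3$. Up to iteration $T$, each neuron moves by at most $D/\sqrt m$. Lemma C.3 then gives $\mathrm{Lip}(f)\le C(D+Z)$ for all these iterates at once. Substituting in (7) and taking expectations completes the proof. ∎

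## D Proof of Lemmas

### D.1 Proof of Lemma 4.1

**The covariance.** At $w=0$ the weights are $2^{-l-1}$, so $y_0$ is a cubic polynomial in $\tau$. Its constant term is $\mu o_k$. For $j\ne k$, its linear term gives

$$(1+a_k)\,\zeta[j]=(1+a_j)\,\xi_0[j]+\sum_{l\ge1:\,s_{-l}=k}2^{-l}\xi_{-l}[j]+\sum_{l\ge1:\,s_{-l}=j}2^{-l}\xi_{-l}[k].$$

No Gaussian coordinate appears twice, either within one such expression or for different $j$. This proves independence and (3).

**The exceptional set.** Let $\mathcal E$ be the countable set of pasts that are eventually constant but not constant. For each letter $j$, the events $\{s_t=j\text{ for all }t<n,\ s_n\ne j\}$, $n\in\mathbb Z$, are disjoint shifts of one another. A stationary law gives each of them probability zero, so it gives $\mathcal E$ probability zero.

**Injectivity.** Take distinct pasts $s,s'\notin\mathcal E$ with $s_0=s'_0=k$, and use primes for quantities computed from $s'$. Let $n\ge1$ be the first lag at which they differ, and put $i=s_{-n}$ and $j=s'_{-n}$. Since $2^{-n}=\sum_{l>n}2^{-l}$, we have $a_i\ge a_i'$ and $a_j\le a_j'$.

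*Case I: $k\notin\{i,j\}$.* Since $4^{-n}>\sum_{l>n}4^{-l}$, we have $b_i+b_k>b_i'+b_k'$ and $b_j+b_k<b_j'+b_k'$. The denominators in (3) cancel in a ratio, so $V_i/V_j>V_i'/V_j'$.

*Case II: $k\in\{i,j\}$.* After exchanging $s$ and $s'$ if necessary, assume $i=k$. Then

$$\delta:=a_k-a_k'=\sum_{l>n}2^{-l}\bigl(\mathbf 1(s_{-l}=k)+\mathbf 1(s'_{-l}\ne k)\bigr).$$

We have $\delta>0$, since otherwise $s'\in\mathcal E$. Lag $n$ contributes equally to $b_j+b_k$ and $b_j'+b_k'$, so

$$(b_j+b_k)-(b_j'+b_k')\le\sum_{l>n}4^{-l}\mathbf 1(s'_{-l}\ne k)\le\delta/4.$$

The numerator of $V_j'$ is at least one, and $a_j\le a_j'$. Hence the numerator of $V_j$ is at most $1+\delta/4$ times that of $V_j'$. For the denominators, $1+a_k'\le2$ gives

$$(1+a_k)^2\ge(1+a_k')^2+2\delta(1+a_k')\ge(1+\delta)(1+a_k')^2.$$

Therefore $V_j<V_j'$. ∎

### D.2 Proof of Lemma C.1

Put

$$\chi_t=1+\|\xi_t\|,\qquad\Pi_{t,l}=\prod_{i=0}^{l-1}\sigma(\chi_{t-i}),\qquad\Sigma_{t,l}=\sum_{i=0}^{l}\chi_{t-i}.$$

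For $\tau\le1$ and $\|w\|\le1$, we have $\pi_{t,l}\le\Pi_{t,l}$ and $|\partial_\tau\log\pi_{t,l}|\le\Sigma_{t,l}$. The vector $(x_{t-l}\cdot x_t)x_{t-l}$ has norm at most $\Sigma_{t,l}^3$, and its $\tau$-derivative has norm at most $3\Sigma_{t,l}^3$. So the $l$-th term of (1) and its $\tau$-derivative are both bounded by $4\Pi_{t,l}\Sigma_{t,l}^4$.

Let $K_t=16\sum_{l\ge0}\Pi_{t,l}\Sigma_{t,l}^4$. By independence, $\|\Pi_{t,l}\|_{L^4}$ decays geometrically in $l$, while $\|\Sigma_{t,l}^4\|_{L^4}\le C(l+1)^4$. Hölder's inequality gives $\mathbb EK_t^2\le C$.

At $\tau=0$, we have $y_t^N=\mu_t^No_{s_t}$ with $1\ge\mu_t^N\ge\sigma(-1)>1/4$. Define

$$\zeta_t^N=\frac1{\mu_t^N}\int_0^1(\partial_\tau y_t^N)(\lambda\tau)\,d\lambda.$$

The stated identity and bounds follow. Almost surely, the series and its derivative converge uniformly in $(\tau,w)$, and their terms are continuous. This gives the stated limit. ∎

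### D.3 Proof of Lemma C.2

For bounded measurable $\psi_1,\dots,\psi_d:\mathbb R^d\to\mathbb R$, put

$$h_k(x)=\mathbb E[\psi_k(G)\mathbf 1(G\cdot x>0)].$$

Each $h_k$ is bounded, invariant under positive scaling, and continuous away from the origin. Define

$$Y_t^N=\mu_t^N\,h_{s_t}\bigl(o_{s_t}+(\zeta_t^N)^\perp\bigr)\quad\text{evaluated at }\tau=0,\ w=0,$$

where $\perp$ removes the coordinate $s_t$. Put $\varepsilon'=\varepsilon/10$.

**(S1) Density.** We show that, as $\psi$ varies, the functions $\mathbb E[Y_0^\infty\mid s]$ form a dense subspace of the square-integrable functions of the past.

Let $g$ be such a function that is orthogonal to all of them. By Fubini's theorem, for each $k$ and almost every $x\in\mathbb R^d$,

$$\mathbb E\bigl[g\mu\,\mathbf 1(s_0=k)\,\mathbf 1(x[k]+x\cdot\zeta^\perp>0)\bigr]=0.$$

For almost every $(x[j])_{j\ne k}$, this holds for almost every threshold $x[k]$. So the distribution of $x\cdot\zeta^\perp$ under the finite signed measure $g\mu\mathbf 1(s_0=k)\,d\mathbb P$ is zero. Taking its Fourier transform and using Lemma 4.1,

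$$\mathbb E\Bigl[g\mu\,\mathbf 1(s_0=k)\exp\Bigl(-\tfrac12\sum_{j\ne k}x[j]^2V_j\Bigr)\Bigr]=0.$$

By continuity this holds for all $x$. The vector $V$ is bounded, and these exponentials span an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives $\mathbb E[g\mu\mid s_0,V]=0$.

A Borel injection between standard Borel spaces has a Borel inverse on its image. By Lemma 4.1, $g\mu$ is therefore almost surely a Borel function of $(s_0,V)$. Hence $g\mu=0$, and so $g=0$.

**(S2) The Bayes rule depends only on the past.** The shift is invertible and preserves the law of $(s,z)$, so $z^*$ is almost surely shift invariant. Approximate it in $L^2$ by a function of $s_{-N},\dots,s_N$, and shift that function back by $N$ positions. This shows that $z^*$ is an $L^2$ limit of functions of the past. By (S1), we can fix $\psi$, independently of $\tau$, such that

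$$\mathbb E\bigl|\mathbb E[Y_0^\infty\mid s]-z^*\bigr|\le\varepsilon'.\tag{8}$$

**(S3) Realization by neurons.** Let $M_k$ be the linear map that multiplies coordinate $k$ by $\tau$. The density of $M_kG$ relative to the law of $G$ is

$$q_k(x)=\tau^{-1}\exp\bigl(-\tfrac12x[k]^2(\tau^{-2}-1)\bigr)\le1/\tau.$$

Define

$$u(x)=\sum_kq_k(x)\,\psi_k(M_k^{-1}x)\,o_k.$$

Both norm bounds hold, since $\mathbb Eq_k(G)^2\le\tau^{-1}\mathbb Eq_k(G)=1/\tau$. A change of measure gives

$$f_*(y)=\sum_ky[k]\,h_k(M_ky).$$

In particular, $|f_*(y)|\le C\|y\|$.

Suppose $y=\mu'(o_k+\tau\zeta')$ with $0<\mu'\le1$. Then $M_ky=\mu'\tau(o_k+M_k\zeta')$, and scale invariance of $h_k$ gives

$$|f_*(y)-\mu' h_k(o_k+M_k\zeta')|\le C\tau\|\zeta'\|.$$

As $\tau\to0$, the map $M_k$ tends to the projection that removes coordinate $k$. By Lemma C.1 and dominated convergence, $f_*(y_0^N)\to Y_0^\infty$ in $L^1$ as $(N,\tau,w)\to(\infty,0^+,0)$. Likewise $Y_0^N\to Y_0^\infty$ in $L^1$. Choose $N_0,\tau_0,\rho$ so that both distances are at most $\varepsilon'$ whenever $N\ge N_0$, $0<\tau\le\tau_0$ and $\|w\|\le\rho$.

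**(S4) Pooling.** Write $Y_t=Y_t^{N_0}$. Stationarity, (8) and the invariance of $z^*$ give

$$\mathbb E|f_*(y_t)-Y_t|\le2\varepsilon'\quad(t\ge N_0),\qquad\mathbb E\bigl|\mathbb E[Y_t\mid s]-z^*\bigr|\le2\varepsilon'\quad(\text{all }t).$$

For $t<N_0$, the first expectation is at most $C$. The $Y_t$ are bounded, and given $s$ any two of them at distance at least $N_0$ are independent. Their average therefore has conditional variance at most $CN_0/L$. Altogether,

$$\mathbb E|F_*-z^*|\le4\varepsilon'+CN_0/L+C\sqrt{N_0/L}.$$

This is at most $\varepsilon/2$ for all $L\ge L_0$, with $L_0$ independent of $\tau$ and $w$. ∎

### D.4 Proof of Lemma C.3

A change of activation requires $|W_i^{(0)}\cdot y|\le|(W_i-W_i^{(0)})\cdot y|$, which gives part 1.

For a unit vector $y$, splitting $G$ into its independent components along and across $y$ shows that

$$\mathbb E[(1+\|G\|)\mathbf 1(|G\cdot y|\le\beta)]\le C\beta.$$

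Taking $\beta=D/\sqrt m$ and using part 1 and the definition of $Z$, we obtain

$$\frac1{\sqrt m}\sum_{i\in S(y)}\bigl(1+\|W_i^{(0)}\|\bigr)\le CD+Z.\tag{9}$$

This gives part 2.

The function $f$ is continuous and piecewise linear, with gradient $\sum_iv_i\mathbf 1(W_i\cdot y>0)W_i$ almost everywhere. Replacing the vectors $W_i$ outside the indicators by $W_i^{(0)}$ changes this sum by at most $D$. Replacing the indicators by their initial values then changes it by at most $CD+Z$, by (9). The remaining sum has mean-zero terms, so its norm is at most $Z$. This gives part 3. ∎
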